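# A Short Proof of the 4.38-Approximation for Capacitated Location Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *capacitated location routing*, one opens depots and serves clients from them with vehicles of bounded capacity, minimizing opening cost plus distance travelled. For metric distances, identical vehicles and uncapacitated depots, Harks, König and Matuschke gave a 4.38-approximation that serves every client from a single depot, and by a single tour if all demands fit into a vehicle. Their proof and its later refinements rely on the LP rounding theorem of Byrka and Aardal for facility location. We obtain the same conclusion, with factor 4.375, from a simpler algorithm that is deterministic and combinatorial. The proof consists of five short lemmas. The only outside fact it uses is that minimum spanning trees can be computed efficiently.

## 1 Introduction

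Planning a distribution network involves two interdependent decisions: where to open depots, and how to route vehicles from them. The *capacitated location routing problem* (CLR) asks for both at once. A set $\mathscr C$ of *clients* and a set $\mathscr F$ of *facilities*, or depots, lie in a metric space. Client $v$ has demand $d_v$, and opening facility $w$ costs $\phi(w)$. An open facility may send out any number of tours, each of which delivers at most $u$ units and returns to its starting point. All demand must be met at minimum total opening cost and tour length.

Demands may be split, but it is often preferable not to split them. A solution has the *single-assignment property* if no client is served from two different facilities, and the *single-tour property* if no client is served by two different tours. Since CLR contains the metric travelling salesman problem, one looks for approximate solutions.

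**Definition 1.1.** A polynomial-time algorithm for CLR is an *$\alpha$-approximation algorithm* if it always returns a feasible solution of cost at most $\alpha\cdot\mathrm{OPT}$, where $\mathrm{OPT}$ is the optimal cost with splitting allowed.

The main theorem of Harks, König and Matuschke (2013, Theorem 2.5) provides a 4.38-approximation algorithm whose output has the single-assignment property and, if $d_v\le u$ for all $v$, the single-tour property. This paper gives an elementary and self-contained proof that such an algorithm exists.

### 1.1 Previous Results

**Location Routing.** Harks et al. (2013) cut a minimum spanning tree into pieces and attach the pieces to depots chosen by an algorithm for uncapacitated facility location (UFL). This scheme goes back to work of Ravi and Sinha (2006) on cable installation. The factor 4.38 comes from solving the UFL instance with the algorithm of Byrka and Aardal (2010). For a combinatorial variant, Harks et al. prove the factor 5.722. Zhao, Xiao and Wang (2025) account separately for the opening and routing costs of the optimum. They obtain the factor 4.169, and 4.091 if the computed solution may split demands. Both of their algorithms again call that of Byrka and Aardal.

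**Vehicle Routing.** Bounding the tour length from below by demand-weighted distances to the depot is due to Haimovich and Rinnooy Kan (1985); see Li and Simchi-Levi (1990) for several depots. For $\phi\equiv0$, CLR is the *multi-depot capacitated vehicle routing problem* (MDCVR), for which Harks et al. obtain the factor 4. See Zhao and Xiao (2026) for recent improvements.

**Facility Location.** Byrka and Aardal (2010) solve a linear program, scale its solution by a parameter $\gamma\ge1.678$, form clusters, and round at random. In expectation they lose a factor $\gamma$ on the opening cost and $1+2e^{-\gamma}$ on the connection cost. Combinatorial algorithms now reach the approximation threshold of UFL (Hajiaghayi et al., 2026), but their analysis is long.

We use two older and much simpler techniques. The first is the ball packing algorithm of Mettu and Plaxton (2003), of which Archer et al. (2003) gave a Lagrangian multiplier preserving version. The second is greedy augmentation with cost scaling (Guha and Khuller, 1999; Charikar and Guha, 2005), with the scale changed gradually as in Mahdian et al. (2006).

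### 1.2 Our contribution and structure of the paper

We keep the scheme of Harks et al. and simplify its two substantial steps.

First, we remove the theorem of Byrka and Aardal, which is the deepest part of the earlier proofs. Ball packing followed by greedy augmentation achieves the factors $1+\gamma$ and $1+2e^{-\gamma}$, so it pays the optimal opening cost once more than LP rounding does. The spanning tree, on the other hand, pays this cost only once, although Harks et al. charge it twice. Zhao et al. (2025) used this slack to improve the factor. Our observation is that the same slack exactly covers the loss of the elementary method. The two facility location techniques are not new, but they are short enough to be proved here in full.

Second, the earlier proofs for unsplit demands search for minimal overloaded subtrees, pack their branches into groups, and analyze large demands separately. We replace these steps by one rule: pass the demand up the tree, and dispatch it as soon as it exceeds half a vehicle load.

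The theorem of Harks et al. is phrased for their particular algorithm. We prove all of its guarantees for a different algorithm, with factor $35/8=4.375$. We do not improve on the factor 4.169. Section 2 contains the algorithm and the complete proof, and Section 3 concludes.

## 2 Approximation Algorithm for Capacitated Location Routing

We first state the problem formally.

**Problem 2.1** (Capacitated Location Routing).

**Input:** disjoint nonempty finite sets $\mathscr C$ and $\mathscr F$, symmetric distances $c\ge0$ on $\mathscr C\cup\mathscr F$ obeying the triangle inequality, opening costs $\phi(w)\ge0$, demands $d_v>0$, and a capacity $u>0$, all rational.

**Task:** Choose a set $F\subseteq\mathscr F$, a family $\mathscr T$ of closed walks (*tours*), and an amount $x_{vT}\ge0$ for each tour $T$ and each client $v$ on $T$, such that

1. every tour contains a facility of $F$,
2. $\sum_{T\ni v}x_{vT}=d_v$ for every client $v$,
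3. $\sum_{v\in T}x_{vT}\le u$ for every tour $T$.

Minimize $\phi(F)+\sum_{T\in\mathscr T}c(T)$, where $\phi(F)=\sum_{w\in F}\phi(w)$ and $c(T)$ is the length of $T$.

Identical tours are output once, together with their multiplicity. We write $y^+=\max\{y,0\}$, $d(B)=\sum_{v\in B}d_v$ and $c(v,F)=\min_{w\in F}c_{vw}$, with $c(v,\emptyset)=\infty$. The *connection cost* of a nonempty set $F\subseteq\mathscr F$ is

$$K(F):=\sum_{v\in\mathscr C}a_v\,c(v,F),\qquad\text{where } a_v:=\frac{4d_v}{u}.$$

Throughout, we fix an optimal solution with facility set $F^*$ and total tour length $L^*$, so that $\mathrm{OPT}=\phi(F^*)+L^*$.

### 2.1 Two Lower Bounds

The following are the two bounds of Harks et al., with opening and routing costs kept apart as in Zhao et al. (2025).

**Lemma 2.2.** $K(F^*)\le2L^*$.

*Proof.* If a tour $T$ of the optimal solution visits $v$, then $c(T)\ge2c(v,F^*)$. Hence

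$$K(F^*)=\frac4u\sum_T\sum_{v\in T}x_{vT}\,c(v,F^*)\le\frac4u\sum_Tu\cdot\frac{c(T)}2=2L^*.\qquad\square$$

Let $G'$ be the complete graph on the clients and one new vertex $r$. For clients $v$ and $v'$, its edge costs are

$$c'_{vv'}:=2c_{vv'},\qquad c'_{vr}:=\min_{w\in\mathscr F}\big(\phi(w)+2c_{vw}\big).$$

**Lemma 2.3.** *A minimum spanning tree $S$ of $G'$ satisfies $c'(S)\le2L^*+\phi(F^*)$.*

*Proof.* Base each tour of the optimal solution at an open facility on it, and assign each client to the base of one tour visiting it. The tours based at $w\in F^*$ together form a closed walk. Follow this walk from $w$, keeping only the first visit to each client assigned to $w$. The resulting path $w,v_1,\dots,v_k$ is no longer than the walk. The path $r,v_1,\dots,v_k$ in $G'$ therefore costs at most $\phi(w)$ plus twice the length of the walk. These paths, one for each $w\in F^*$, form a spanning tree of $G'$. $\square$

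### 2.2 Algorithm

Let $\varepsilon:=3/32$ and

$$g_t(F):=\phi(F)+t\,K(F).$$

The algorithm first finds a set $F$ for which $g_\varepsilon(F)$ is small. It then raises $t$ to 1, adding facilities as they become worthwhile. Finally, it turns $F$ and the tree $S$ into a solution of cost at most $g_1(F)+c'(S)$.

The first phase uses a *radius* $\rho_w\ge0$ for each facility $w$, defined by

$$\phi(w)=2\varepsilon\sum_{v\in\mathscr C}a_v\,(\rho_w-c_{vw})^+.\tag{1}$$

The right-hand side is continuous and piecewise linear in $\rho_w$, and it grows from 0 to infinity. Thus (1) has a solution, and we take the smallest one.

In the last phase, every client $v$ holds a *bundle*. This is a set $B_v$ of unserved clients together with a closed walk $W_v$ from $v$ that visits all of them. To *dispatch* the bundle, choose a client $y\in B_v$ closest to $F$, and insert into $W_v$ a round trip from $y$ to a nearest facility of $F$. Serve $B_v$ with $\lceil d(B_v)/u\rceil$ copies of this tour, sharing the load equally. Then reset $B_v$ to $\emptyset$ and $W_v$ to the trivial walk at $v$.

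> **Algorithm 1.**
>
> **Ball phase:**
> Start with $F=\emptyset$. Scan the facilities by non-decreasing radius, adding $w$ to $F$ if $c(w,F)>2\rho_w$.
>
> **Greedy phase:**
> Raise $t$ from $\varepsilon$ to 1. Whenever some facility $w\notin F$ satisfies $g_t(F\cup\{w\})\le g_t(F)$, add it to $F$.
>
> **Tree phase:**
> Open $F$, and keep this set fixed from now on. Compute a minimum spanning tree $S$ of $G'$, rooted at $r$. For each client $v$, let $B_v=\{v\}$ and let $W_v$ be the trivial walk at $v$.
>
> *Rule:* initially and after every step below, dispatch each bundle whose demand exceeds $u/2$.
>
> Process the clients $v$, children before parents:
> - If the parent of $v$ is a client $p$, move the clients of $B_v$ to $B_p$ and append the walk $p,W_v,p$ to $W_p$.
> - If the parent of $v$ is $r$, open a facility $w$ attaining $c'_{vr}$ and serve $B_v$ by the tour $w,W_v,w$.

### 2.3 Analysis

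We prove one lemma for each phase. Let $F_0$ be the set $F$ after the ball phase. It is nonempty, because the first facility scanned is added. For $t\in[\varepsilon,1]$, let $F_t$ be the set $F$ after all additions up to and including time $t$.

**Lemma 2.4.** $g_\varepsilon(F_0)\le\phi(F^*)+3\varepsilon K(F^*)$.

*Proof.* For a nonempty set $X\subseteq\mathscr F$, define the share of client $v$ as

$$s_v(X):=c(v,X)+2\sum_{w\in X}(\rho_w-c_{vw})^+.$$

By (1), we have $g_\varepsilon(X)=\varepsilon\sum_va_vs_v(X)$. Fix a client $v$ and a facility $z\in F^*$ nearest to it. We claim that

$$s_v(F_0)\le c_{vz}+2\rho_z.\tag{2}$$

Just after $z$ is scanned, $F$ contains a facility $z'$, possibly $z$ itself, with $\rho_{z'}\le\rho_z$ and $c_{zz'}\le2\rho_z$. In particular, $c_{vz'}\le c_{vz}+2\rho_z$. Distinct facilities $w,w'\in F_0$ satisfy $c_{ww'}>2\max\{\rho_w,\rho_{w'}\}$, so at most one $w\in F_0$ has $c_{vw}<\rho_w$.

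If there is no such $w$, then $s_v(F_0)\le c_{vz'}$. If there is one, then $s_v(F_0)\le2\rho_w-c_{vw}$. For $w=z'$ this is at most $2\rho_z$, and for $w\ne z'$ it is less than $c_{wz'}-c_{vw}\le c_{vz'}$. This proves (2).

The right-hand side of (2) equals $3c_{vz}+2(\rho_z-c_{vz})$, which is at most $s_v(F^*)+2c(v,F^*)$. Multiplying by $\varepsilon a_v$ and summing over $v$ gives $g_\varepsilon(F_0)\le g_\varepsilon(F^*)+2\varepsilon K(F^*)$, as required. $\square$

**Lemma 2.5.** $g_1(F_1)\le\big(1+\ln\frac1\varepsilon\big)\,\phi(F^*)+(1+2\varepsilon)\,K(F^*)$.

*Proof.* Let $t\in[\varepsilon,1]$. No addition to $F_t$ decreases $g_t$, so every facility $w$ satisfies

$$\sum_va_v\big(c(v,F_t)-c_{vw}\big)^+=K(F_t)-K(F_t\cup\{w\})\le\frac{\phi(w)}t.$$

Sum this over $w\in F^*$, and keep for each client only the term of a nearest facility in $F^*$. This yields $K(F_t)-K(F^*)\le\phi(F^*)/t$.

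The value $g_t(F)$ does not increase when a facility is added, and between additions it grows at rate $K(F_t)$. Hence

$$g_1(F_1)\le g_\varepsilon(F_0)+\int_\varepsilon^1\Big(K(F^*)+\frac{\phi(F^*)}t\Big)\,dt=g_\varepsilon(F_0)+(1-\varepsilon)K(F^*)+\phi(F^*)\ln\frac1\varepsilon.$$

Now apply Lemma 2.4. $\square$

**Lemma 2.6.** *The tree phase produces a feasible solution of cost at most $g_1(F_1)+c'(S)$. Every client is served from one facility, and every client $v$ with $d_v\le u$ is served by one tour.*

*Proof.* Each client moves towards $r$ until its bundle is served, so it belongs to exactly one served bundle. By the rule, all bundles have demand at most $u/2$ before each step, and hence at most $u$ after it. Thus a bundle needs more than one tour only if it is an initial bundle $\{v\}$ with $d_v>u$, and in that case its walk is trivial. The walks $W_v$ contain no facilities, so each bundle is served from exactly one facility. This proves feasibility and the second statement.

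The step for client $v$ spends at most the $c'$-cost of the edge from $v$ to its parent, counting both the new walk edges and any facility opened. These walk edges are never duplicated, since only bundles with trivial walks receive several tours. All steps together therefore cost at most $c'(S)$.

It remains to pay for the round trips inserted by dispatching. A dispatched set $B$ has $d(B)/u>1/2$, which implies $\lceil d(B)/u\rceil\le2d(B)/u$. Its round trips therefore cost

$$2\Big\lceil\frac{d(B)}u\Big\rceil\min_{y\in B}c(y,F_1)\le\frac{4d(B)}u\min_{y\in B}c(y,F_1)\le\sum_{v\in B}a_v\,c(v,F_1).$$

The dispatched sets are disjoint, so these costs sum to at most $K(F_1)$. Adding the opening cost $\phi(F_1)$ gives the bound. $\square$

The main result follows by adding up the estimates.

**Theorem 2.7.** *Algorithm 1 is a deterministic $4.375$-approximation algorithm for CLR (Problem 2.1). Its output always has the single-assignment property, and it has the single-tour property whenever $d_v\le u$ for all $v\in\mathscr C$.*

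*Proof.* Lemma 2.6 gives feasibility and both properties. Together with Lemmas 2.2, 2.3 and 2.5, it bounds the cost by

$$g_1(F_1)+c'(S)\le\Big(2+\ln\frac1\varepsilon\Big)\phi(F^*)+(4+4\varepsilon)L^*.$$

For $\varepsilon=3/32$ we have $4+4\varepsilon=4.375$ and $2+\ln(32/3)<4.37$. The cost is thus at most $4.375\cdot\mathrm{OPT}$.

For the running time, let $n=|\mathscr C|$ and $m=|\mathscr F|$. Each radius is found by sorting $n$ distances and solving a linear equation, and the scan takes $O(m^2)$ operations. In the greedy phase, $w$ can be added exactly when $\phi(w)\le t\Delta_w$, where $\Delta_w=K(F)-K(F\cup\{w\})$. If no facility can be added, we advance $t$ to the least ratio $\phi(w)/\Delta_w$ with $\Delta_w>0$, and we stop if there is no such ratio or it exceeds 1. There are at most $m$ additions, each taking $O(mn)$ operations. The tree phase takes $O(n^2+mn)$ operations. All numbers computed are rationals of polynomial size. $\square$

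### 2.4 Special Case: Multi-Depot Capacitated Vehicle Routing

Without any change, the algorithm also recovers the guarantee of Harks et al. (2013, Theorem 2.6) for MDCVR.

**Theorem 2.8.** *On instances of Problem 2.1 with $\phi\equiv0$, Theorem 2.7 holds with factor $4$.*

*Proof.* The greedy phase adds every facility, so $g_1(F_1)=K(\mathscr F)\le K(F^*)$. By Lemmas 2.2, 2.3 and 2.6, the cost is at most $4L^*$. $\square$

## 3 Summary & Outlook

The 4.38 guarantee for capacitated location routing needs neither linear programming nor randomization. It follows from a packing of balls, a greedy improvement of the packing, and one pass over a minimum spanning tree.

The analysis charges $\phi(F^*)$ once in the ball phase and once more for the tree. If a single charge covered both, the two coefficients would become $1+\ln(1/\varepsilon)$ and $4+4\varepsilon$. These balance at about 4.169, the factor of Zhao et al. (2025). We leave open whether an equally short argument reaches this value.

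## References

Archer, A., R. Rajagopalan, D. B. Shmoys. 2003. Lagrangian relaxation for the k-median problem: New insights and continuity properties. *Algorithms – ESA 2003*. Springer, 31–42.

Byrka, J., K. Aardal. 2010. An optimal bifactor approximation algorithm for the metric uncapacitated facility location problem. *SIAM Journal on Computing* **39**(6) 2212–2231.

Charikar, M., S. Guha. 2005. Improved combinatorial algorithms for facility location problems. *SIAM Journal on Computing* **34**(4) 803–824.

Guha, S., S. Khuller. 1999. Greedy strikes back: Improved facility location algorithms. *Journal of Algorithms* **31**(1) 228–248.

Haimovich, M., A. H. G. Rinnooy Kan. 1985. Bounds and heuristics for capacitated routing problems. *Mathematics of Operations Research* **10**(4) 527–542.

Hajiaghayi, M., M. Mahdian, V. Mirrokni. 2026. Metric facility location at the approximation threshold. arXiv:2611.35229.

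Harks, T., F. G. König, J. Matuschke. 2013. Approximation algorithms for capacitated location routing. *Transportation Science* **47**(1) 3–22. Theorem numbers refer to Preprint 2010/10, Technische Universität Berlin, revised February 2012.

Li, C., D. Simchi-Levi. 1990. Worst-case analysis of heuristics for multidepot capacitated vehicle routing problems. *ORSA Journal on Computing* **2**(1) 64–73.

Mahdian, M., Y. Ye, J. Zhang. 2006. Approximation algorithms for metric facility location problems. *SIAM Journal on Computing* **36**(2) 411–432.

Mettu, R. R., C. G. Plaxton. 2003. The online median problem. *SIAM Journal on Computing* **32**(3) 816–832.

Ravi, R., A. Sinha. 2006. Approximation algorithms for problems combining facility location and network design. *Operations Research* **54**(1) 73–81.

Zhao, J., M. Xiao. 2026. Tight approximations for fixed-order vehicle routing with stochastic demands. arXiv:2610.16802.

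Zhao, J., M. Xiao, S. Wang. 2025. Enhanced approximation algorithms for the capacitated location routing problem. arXiv:2503.12502. Preliminary version in *IJCAI 2024*.
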